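# Estimation of Skill Distributions from Invisible Upsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bradley–Terry–Luce model with i.i.d. skills in $[\delta,1]$, the skill distribution is visible only through luck: if the stronger player always won, all continuous skill distributions would produce the same data. We determine how little luck is enough. Suppose that $n$ players each meet $d\ge1$ random opponents on average, once each, and let $\beta=\log(1/\delta)\to\infty$. Over a non-parametric class of shapes, the skill density can be estimated consistently if and only if $\beta=o(n^{1/4}d+d^{3/2})$. When $d=o(\sqrt n)$, this range extends past the point where the results stop containing cycles. The whole density is then learnable from data that agree perfectly with a single ranking. A rematch for every pair moves the threshold to $nd$. We also find the minimax rate for estimating the probability that three players beat each other in a cycle, outside one logarithmic window of $\beta$. The estimator counts the cycles of the unplayed round robin, using a pilot ranking as a control variate. The lower bound absorbs the noise of close games into the skills themselves.

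## 1 Introduction

A season ends and its results contain no contradiction: the players can be listed so that everyone lost only to players higher on the list. A fan would call this a game of pure skill. But weaker players may have won many games, and the list may simply misplace them. Can such invisible upsets be detected? Do they reveal how skill is distributed?

We study these questions in the model of Jadbabaie, Makur and Shah [1]. Players $a\in[n]$ have i.i.d. skills $\alpha_a\in[\delta,1]$. Each pair joined in an independent Erdős–Rényi graph $G\sim\mathcal G(n,p)$ plays $k$ games. Given the skills, games are independent and follow the Bradley–Terry–Luce (BTL) law [2]. We write
$$\alpha_a=\exp(\beta(X_a-1)),\qquad \beta=\log(1/\delta),$$
where the $X_a$ have a probability density function (PDF) $\rho$ on $[0,1]$. We call $\beta$ the *depth* and $\rho$ the *shape*. With $\sigma(u)=1/(1+\exp(-u))$,
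$$\mathbb P(a\text{ beats }b\mid X)=\frac{\alpha_a}{\alpha_a+\alpha_b}=\sigma(\beta(X_a-X_b)).$$
The data $Z$ consist of $G$ and the outcomes. The goal is to learn the PDF $P_{\beta,\rho}$ of $\alpha_a$, knowing neither $\beta$ nor $\rho$. Throughout, $n\ge3$, $\beta\ge1$, $d=np\ge1$, and $k$ is fixed.

The guarantee in [1] requires $p\ge c\log(n)/(\delta^5n)$, and hence $\beta\le\frac15\log d$. At $\beta=\infty$ the data say nothing about $\rho$. We locate the boundary between these cases.

**Table 1:** Summary of results, where $N=d^3/\beta^2+nd^4/\beta^4$.

| Estimation problem | Upper bound | Lower bound |
|---|---|---|
| Skill PDF, $k=1$ (Theorem 1) | consistent if $\beta\ll n^{1/4}d+d^{3/2}$ | impossible otherwise |
| Skill PDF, $k\ge2$ (Theorem 1) | consistent if $\beta\ll nd$ | impossible otherwise |
| Cycle probability, $k=1$ (Theorem 3) | relative squared error $O(\min\{1,1/n+1/N\})$ | matching, unless $d<\beta<Cd\log n$ |

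**Contributions.** Our main result is the threshold in the first row of Table 1, with no logarithmic slack. The term $d^{3/2}$ is the depth at which cycles disappear from the results. The term $n^{1/4}d$ comes from a second mechanism: luck changes the law of the results even when they remain acyclic. We give a statistic that exploits this, and prove that no method improves on the better of the two mechanisms.

The conclusion of [1] also asks for optimal direct estimators of skill scores. Theorem 3 provides one for the cycle probability, which in deep competitions determines the order-3 Rényi entropy of the log-skills.

**Related work.** The closest work is [1], which treats densities that are bounded and smooth on the scale of $\alpha$. To allow deep populations, we place the regularity on the scale of $\log\alpha$ instead. Diel, Le Corff and Lerasle [3] and Le Corff, Lerasle and Vernet [4] estimate the skill law from few games per player, assuming that all outcome probabilities are bounded below. Jerdee and Newman [5] study the *depth of competition*, with a different normalization and a Gaussian shape. They fit it by Bayesian methods and report values from below one to about one hundred. We know of no earlier threshold for when depth or shape can be learned.

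A large literature estimates individual skills by maximum likelihood, including under weakened dynamic range assumptions [6] and on general graphs [7]. That estimator exists only when the results are strongly connected [8]. Chen, Gao and Zhang [9] allow a wide dynamic range, but their target is the ranking.

Our proofs use several existing ideas. Kendall and Babington Smith [10] expressed the number of cyclic triples through win totals, and Landau [11] compared win totals with those of a transitive tournament. See [12, 13] for recent work on transitivity in random and subsampled tournaments. Our pilot ranking is a version of the multistage sorting of Mao, Weed and Rigollet [14]. We avoid logarithmic losses through geometric batch sizes and a third-moment analogue of an inequality of Diaconis and Graham [15]. The auxiliary edges in our lower bound are in the spirit of the Edwards–Sokal coupling [16], and rigid motions of subcritical clusters appear in Mermin–Wagner arguments such as [17].

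**Notation.** Let $F$ be the distribution function of $\rho$, $U_a=F(X_a)$, and $\Delta_{ab}=X_a-X_b$. An *upset* is a game won by the less skilled player. Total variation distance is $\mathrm{TV}$, and $x\ll y$ means $x=o(y)$. Positive constants $c,C$ may change between lines. They depend only on the class of shapes, on $k$, and on the index of the moment under discussion.

## 2 Estimation algorithm

**Overview.** Where log-skills are dense, players of nearby rank have similar strength and upsets are frequent. The amount of luck at each rank therefore determines the skill PDF. We estimate moments of this profile and then invert them.

**Setup.** Shapes are extended by zero outside $[0,1]$. A shape is *regular* if it lies in $C^2(\mathbb R)$, is positive on $(0,1)$, and satisfies
$$\int_0^1\left(\frac{\rho'^4}{\rho^3}+\frac{\rho''^2}{\rho}\right)dx<\infty .$$
An example is $630x^4(1-x)^4$.

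Fix a compact set $\mathcal R\subset C[0,1]$ of PDFs that are positive on $(0,1)$, and let $B=\max_{\rho\in\mathcal R}\|\rho\|_\infty$. For the lower bounds, we assume that $\mathcal R$ contains at least one regular shape. For instance, $\mathcal R$ may consist of all $10$-Lipschitz PDFs on $[0,1]$ with $\rho(x)\ge x^4(1-x)^4$.

Let $Q_{\beta,\rho}$ be the law of $Z$. The noiseless law $Q_{\infty,\rho}$ does not depend on $\rho$.

**Estimation error.** Let $\zeta(\beta,\rho)$ be the probability that three independent players, meeting once per pair, beat each other in a cycle. We consider the minimax risks
$$R_{\mathsf{TV}}(\beta)=\inf_{\hat P}\sup_{\beta',\rho}\mathbb E\,\mathrm{TV}(\hat P,P_{\beta',\rho}),\qquad 
R_{\mathsf{cyc}}(\beta)=\inf_{\hat\zeta}\sup_{\beta',\rho}\mathbb E\left(\frac{\hat\zeta}{\zeta(\beta',\rho)}-1\right)^2 .$$
The infima are over randomized estimators based on $Z$, and the suprema are over $\beta'\in[\beta,2\beta]$ and $\rho\in\mathcal R$. Thus the lower bounds hold even if the depth is known within a factor of two. Our density estimator does not use this knowledge.

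**Step 1: Rank the players.** Let $k=1$. Imagine that all pairs have played, and that $G$ only decides which outcomes are revealed. Let $A_{ab}\in\{0,1\}$ indicate that $a$ beat $b$, and let $S_a=\sum_bA_{ab}$.

A *ranking* is a bijection $t:[n]\to\{0,\dots,n-1\}$. The true ranking $r$ sorts the $X_a$ increasingly. Put
$$Y^t_{ab}=A_{ab}-\mathbf 1\{t_a>t_b\},\qquad\text{so that}\qquad Y^t_{ba}=-Y^t_{ab},\quad \sum_bY^t_{ab}=S_a-t_a .$$

Whenever $\sum_lq_l\le p$, we can generate *independent* graphs $G_l\sim\mathcal G(n,q_l)$ contained in $G$, called batches. To do so, keep each edge of $G$ with probability $(1-\prod_l(1-q_l))/p$. Give each kept edge a membership vector drawn from $\bigotimes_l\mathrm{Ber}(q_l)$, conditioned to be non-zero.

For a batch $G'$ with edge probability $q$, the *excess wins* of $a$ are
$$E_a(t,G')=\frac1q\sum_{b:\{a,b\}\in G'}Y^t_{ab}.$$
Take $L=\lceil\log_2n\rceil$ batches with $q_l=2^{-l-1}p$, and any fixed ranking $t^{(L)}$. For $l=L,\dots,1$, let $t^{(l-1)}$ sort the numbers $t^{(l)}_a+E_a(t^{(l)},G_l)$ increasingly. The pilot ranking is $t=t^{(0)}$.

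**Step 2: Estimate moments.** Let $\nu=2$ if $k=1$, and $\nu=1$ if $k\ge2$. For $j\ge0$ we estimate $\beta^{-\nu}\mu_j(\rho)$, where
$$\mu_j(\rho)=\int_0^1F^j\rho^{\nu+1}\,dx .$$

*(i) $k=1$ and $d\le\sqrt n$.* For $m\ge2$, generate $m$ further batches $G'_1,\dots,G'_m$ with $q=p/(2m)$, jointly with those of Step 1. The splitting and Step 1 are redone for each $m$. Define
$$D_m=\frac1{n^{m+1}}\sum_a(r_a^m-S_a^m),\qquad 
\hat D_m=\frac1{n^{m+1}}\sum_a\Big(t_a^m-\prod_{l=1}^m\big(t_a+E_a(t,G_l')\big)\Big).$$
Since $\sum_at_a^m=\sum_ar_a^m$, the statistic $\hat D_m$ is conditionally unbiased for $D_m$ *whatever the pilot ranking is*. Set
$$\hat\mu_j=\frac{12\,\hat D_{j+2}}{\pi^2(j+1)(j+2)} .$$

*(ii) $k=1$ and $d>\sqrt n$.* Let $O_{abi}$ indicate that $\{a,b,i\}$ is an observed cyclic triangle. Let $\hat U_a$ be the number of observed wins of $a$, divided by $d$. Set
$$\hat\mu_j=\frac{2}{\pi^2p^3\binom n3}\sum_{a<b<i}O_{abi}\,\hat U_a^{\,j}.$$

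*(iii) $k\ge2$.* Count the tuples $(a,b,i_1,\dots,i_j)$ of distinct players such that $a$ wins the first game and loses the second against $b$, and wins the first game against each of $i_1,\dots,i_j$. Let $\hat\mu_j$ be this count divided by $nd^{j+1}$.

**Step 3: Fit the density.** If $\hat\mu_0\le0$, return any PDF. Otherwise, choose $\hat\rho$ from a countable dense subset of $\mathcal R$ to minimize, within $1/n$,
$$\sum_{j=1}^{L}2^{-j}\min\left\{1,\left|\frac{\hat\mu_j}{\hat\mu_0}-\frac{\mu_j(\hat\rho)}{\mu_0(\hat\rho)}\right|\right\}. \tag{1}$$
Then set $\hat\beta=(\mu_0(\hat\rho)/\hat\mu_0)^{1/\nu}$.

**Algorithm, in summary.**

> **Algorithm 1.** *Input:* $Z$, $p$, $k$ and $\mathcal R$.
> 1. In case (i), compute the pilot rankings.
> 2. Compute $\hat\mu_0,\dots,\hat\mu_L$.
> 3. Compute $\hat\rho$ and $\hat\beta$, and return $P_{\hat\beta,\hat\rho}$.

## 3 Main results

**The largest learnable depth.** Define
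$$\beta_*=\begin{cases}n^{1/4}d+d^{3/2},&k=1,\\ nd,&k\ge2.\end{cases}$$

**Theorem 1 (Depth Threshold).** *Let $p\in[1/n,1]$ and $\beta$ depend on $n$, with $\beta\to\infty$. Then $R_{\mathsf{TV}}(\beta)\to0$ if and only if $\beta=o(\beta_*)$. In that case, Algorithm 1 is uniformly consistent.*

The two directions are proved in Appendices B and C.4. For $k=1$, the threshold has order $n^{1/4}$ at bounded degree and $n^{3/2}$ in a round robin. The next proposition shows what the data look like in part of this range.

**Proposition 1 (No Cycles).** *For $k=1$, the results contain a directed cycle with probability at most $Cd^3/\beta^2$.*

So when $d^{3/2}\ll\beta\ll n^{1/4}d$, some ranking explains every game with high probability, and yet the skill PDF is learnable. For example, take $d=10$ and $\beta=n^{1/5}$. The expected number of upsets has order $n^{4/5}$, and with high probability none of them creates a contradiction. The key estimate in this regime is the following.

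**Proposition 2 (Moments of the Unplayed Round Robin).** *For $k=1$ and each fixed $m\ge2$,*
$$\mathbb E(\hat D_m-D_m)^2\le\frac{C}{nd}\left(\frac1d+\frac1\beta\right)^3 .$$

The signal $D_m$ has order $\beta^{-2}$. For $\beta\ge d$, the error has order at most $n^{-1/2}d^{-2}$. These balance at $\beta=n^{1/4}d$. Combining this with the two counting statistics gives the input to Step 3.

**Proposition 3 (Moment Limits).** *Suppose that $\beta\to\infty$, $\beta=o(\beta_*)$, and the shapes $\rho=\rho_n\in\mathcal R$ converge uniformly to $\rho_\infty$. Then $\beta^\nu\hat\mu_j\to\mu_j(\rho_\infty)$ in probability for each fixed $j\ge 0$.*

Propositions 1–3 are proved in Appendix A.

**Limits of all methods.** Our lower bounds for $k=1$ rest on a non-asymptotic comparison of tournaments of different depths.

**Theorem 2 (Total Variation Bound).** *Let $k=1$ and let $\rho$ be regular. There are $c,C>0$, depending only on $\rho$, such that for $1\le\beta\le\beta'\le\infty$,*
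$$\mathrm{TV}(Q_{\beta,\rho},Q_{\beta',\rho})\le C\left[\sqrt n\,d^2\left(\frac1{\beta^2}-\frac1{\beta'^2}\right)+d^{3/2}\left(\frac1\beta-\frac1{\beta'}\right)+n\exp\left(-\frac{c\beta}d\right)\right].$$

Theorem 2 is proved in Appendices C.1–C.3. In particular, for $\beta\gg\beta_*$, no test can tell the tournament from one in which the stronger player always wins. Coupling the games one by one would give this only for $\beta\gg nd$, when there are no upsets at all.

**Optimal estimation of a skill score.** The cycle probability $\zeta$ is the population version of the triad count in [10], and it is invariant under rescaling of the skills. By (9) below, as $\beta\to\infty$,
$$\zeta\sim\frac{\pi^2}{2\beta^2}\int_0^1\rho^3\,dx=\frac{\pi^2}2\exp(-2h_3),$$
where $h_3$ is the order-3 Rényi entropy of $\log\alpha_a$.

**Theorem 3 (Minimax Risk for the Cycle Probability).** *Let $k=1$ and $N=d^3/\beta^2+nd^4/\beta^4$. For all $\beta\ge1$,*
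$$R_{\mathsf{cyc}}(\beta)\le C\min\left\{1,\frac1n+\frac1N\right\}.$$
*The reverse inequality holds, with a smaller constant, if $\beta\le d$ or $\beta\ge Cd\log n$.*

Theorem 3 is proved in Appendices B and C.4. In the excluded window, our upper and lower bounds differ by a factor $O(\log^4n)$.

## 4 Conclusion

We found the largest depth at which a random BTL tournament reveals its skill distribution. With one game per pair and $d\ll\sqrt n$, it lies strictly beyond the depth at which the results become consistent with a ranking.

Our result for the full density is a consistency threshold, and the minimax rate below it remains open. Our lower bound uses a shape that vanishes smoothly at its endpoints. We have not determined whether shapes with jumps are easier to learn.

## A Proofs of propositions

Since $\rho\le B$, for each fixed $j\ge0$,
$$\mathbb E\big[|\Delta_{ab}|^j\exp(-\beta|\Delta_{ab}|/4)\,\big|\,X_a\big]\le C\beta^{-j-1}. \tag{2}$$
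Let $\kappa(u)=1/(2\cosh(u/2))$. Each of $\sigma(-|u|)$, $\sigma'(u)$ and $\kappa(u)$ is at most $\exp(-|u|/2)$.

The winning probability $f(x)=\mathbb E\,\sigma(\beta(x-X_1))$ satisfies
$$\beta(f(x)-F(x))=\int_0^\infty\sigma(-v)\,[\rho(x+v/\beta)-\rho(x-v/\beta)]\,dv. \tag{3}$$
The right side is bounded. Under the assumptions of Proposition 3, it tends to zero for every $x\in(0,1)$.

### A.1 Proof of Proposition 1

We have $\sigma(u)=\exp(u/2)\kappa(u)$, so $\prod_i\sigma(u_i)=\prod_i\kappa(u_i)$ whenever $\sum_iu_i=0$. Also $\int\kappa=\pi$. Integrating along all but one edge of a cycle, the expected number of directed cycles of length $l$ is at most $d^l(\pi B/\beta)^{l-1}$. If $\beta\ge2\pi Bd$, sum this over $l\ge3$. Otherwise $d^3/\beta^2\ge c$ and the claim is trivial. ∎

### A.2 Proof of Proposition 2

Let $w=1/p+n/\beta\ge1$. For a random vector $v\in\mathbb R^n$, write $\|v\|=(n^{-1}\sum_a\mathbb E|v_a|^3)^{1/3}$. For a ranking $t$, define
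$$\eta_a=|t_a-r_a|,\qquad y_a=\sum_b|Y^t_{ab}|,\qquad I(t)=\sum_{a<b}|Y^t_{ab}|(r_a-r_b)^2 .$$

**Claim 1 (Disagreements).** *Every random ranking $t$ satisfies $\|y\|^3+n^{-1}\mathbb E I(t)\le C(w+\|\eta\|)^3$. In particular, $\|S-r\|\le Cw$.*

*Proof.* The squares of $y$ distinct non-zero integers sum to at least $y^3/12$. Hence $\sum_ay_a^3\le24I(t)$.

If $Y^t_{ab}\ne0$ and $Y^r_{ab}=0$, then $t$ and $r$ order the pair differently, so $|r_a-r_b|\le\eta_a+\eta_b$. Charge such a pair to an endpoint with the larger $\eta$. Player $a$ receives at most $4\eta_a$ pairs, each of weight at most $4\eta_a^2$. Thus
$$I(t)\le I(r)+16\sum_a\eta_a^3 .$$

Given $(X_a,X_b,A_{ab})$, we have
$$|r_a-r_b|\sim1+\mathrm{Bin}(n-2,|U_a-U_b|), \tag{4}$$
whose second moment is at most $C(1+n^2\Delta_{ab}^2)$. By (2), $\mathbb EI(r)\le Cn^2(\beta^{-1}+n^2\beta^{-3})\le Cnw^3$. This proves the first assertion. For the second, take $t=r$ and use $|S_a-r_a|\le y_a$. ∎

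**Claim 2 (Pilot Ranking).** *$\|t^{(0)}-r\|\le Cw$.*

*Proof.* At stage $l$, put $z_a=t^{(l)}_a+E_a(t^{(l)},G_l)$, and let $y$ refer to $t^{(l)}$. The batch $G_l$ is independent of $(X,A,t^{(l)})$. Given these variables, $z_a-S_a$ is a sum of $y_a$ independent terms of the form $\pm(\mathrm{Ber}(q_l)/q_l-1)$. Its fourth moment is at most $3(y_a/q_l)^2+y_a/q_l^3$. By Jensen's inequality,
$$\|z-S\|\le C\big(\sqrt{\|y\|/q_l}+1/q_l\big).$$

By convexity, sorting minimizes $\sum_a|t_a-z_a|^3$ over rankings. Therefore $\|t^{(l-1)}-r\|\le2\|z-r\|$.

Let $x_l=1+\|t^{(l)}-r\|/w$. Claim 1 and $1/q_l\le2^{l+1}w$ now give $x_{l-1}\le C2^l\sqrt{x_l}$. Since $x_L\le n$,
$$\log x_0\le\sum_{l\ge1}2^{1-l}\log(C2^l)+2^{-L}\log n\le C. \qquad ∎$$

From now on $t=t^{(0)}$. The two claims and Hölder's inequality give $\|y\|\le Cw$ and
$$\mathbb E\sum_{a<b}|Y^t_{ab}|(t_a-t_b)^2\le3\,\mathbb EI(t)+3\,\mathbb E\sum_ay_a\eta_a^2\le Cnw^3. \tag{5}$$

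Condition on $(X,A,t)$. The mean of $\hat D_m$ is then $D_m$. Expanding the product, $-n^{m+1}\hat D_m$ is the sum, over non-empty $\mathcal S\subseteq[m]$, of
$$\Sigma_{\mathcal S}=\sum_at_a^{m-|\mathcal S|}\prod_{l\in\mathcal S}E_a(t,G'_l).$$

If $\mathcal S=\{l\}$, antisymmetry gives
$$\Sigma_{\mathcal S}=\frac1q\sum_{a<b}\mathbf 1\{\{a,b\}\in G'_l\}\,Y^t_{ab}\,(t_a^{m-1}-t_b^{m-1}).$$
Its variance is at most $Cq^{-1}n^{2m-4}\sum_{a<b}|Y^t_{ab}|(t_a-t_b)^2$.

Suppose that $|\mathcal S|=j\ge2$. Then $\Sigma_{\mathcal S}$ is affine in each edge indicator. The indicator of $\{a,b\}$ enters only the summands for $a$ and $b$, and only if $Y^t_{ab}\ne0$. Also, $E_a(t,G'_l)$ has second moment at most $(y_a+1/q)^2\le Cn^2$. The Efron–Stein inequality gives
$$\operatorname{Var}\Sigma_{\mathcal S}\le\frac{Cn^{2m-2j}}q\sum_ay_a(y_a+1/q)^{2j-2}\le\frac{Cn^{2m-4}}q\sum_a(y_a+1/q)^3 .$$

Take expectations, and use (5), $\|y\|\le Cw$ and $1/q\le Cw$. We obtain $\mathbb E(\hat D_m-D_m)^2\le Cw^3/(n^5p)$, which is the stated bound. ∎

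### A.3 Proof of Proposition 3

By passing to subsequences, we may treat the three cases of Step 2 separately.

**Case (i).** Here $\beta=o(n^{1/4}d)$, and in particular $\beta=o(n)$. Proposition 2 gives $\beta^2(\hat D_m-D_m)\to0$ in probability. It remains to prove that, in probability,
$$\beta^2D_m\to\frac{\pi^2}{12}m(m-1)\,\mu_{m-2}(\rho_\infty). \tag{6}$$

Given $X_a$, the variables $Y^r_{ab}$, $b\ne a$, are i.i.d. Their mean is $f(X_a)-F(X_a)$, and their second moment is at most $C/\beta$. By (3) and dominated convergence,
$$\mathbb E(S_a-r_a)^2\le Cn/\beta+o(n^2/\beta^2)=o(n^2/\beta^2).$$
Taylor expansion of $S_a^m$ around $r_a$, followed by antisymmetry, gives
$$D_m=\frac m{n^2}\sum_{a<b}|Y^r_{ab}|\,\big|(r_a/n)^{m-1}-(r_b/n)^{m-1}\big|+o_{\mathbb P}(\beta^{-2}).$$

Next replace $r_a/n$ by $U_a$. Write $x^{m-1}-y^{m-1}$ as $x-y$ times a polynomial. Given $(X_a,X_b,A_{ab})$, use (4) for the first factor. For the second, use that $r_a/n-U_a$ and $r_b/n-U_b$ have conditional mean absolute value at most $Cn^{-1/2}$. The difference of powers thus changes by at most $C(\sqrt{|\Delta_{ab}|/n}+1/n)$ in conditional $L^1$ norm. By (2), the total change in $L^1$ is at most
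$$C(\beta^{-3/2}n^{-1/2}+\beta^{-1}n^{-1})=o(\beta^{-2}).$$

We are left with $mn^{-2}\sum_{a<b}\Psi_{ab}$, where $\Psi_{ab}=|Y^r_{ab}|\,|U_a^{m-1}-U_b^{m-1}|$. By (2), $\mathbb E[\Psi_{ab}\mid X_a]\le C\beta^{-2}$ and $\mathbb E\Psi_{ab}^2\le C\beta^{-3}$. So the variance is at most $C(\beta^{-4}/n+\beta^{-3}/n^2)=o(\beta^{-4})$.

Finally, substituting $X_b=X_a+v/\beta$ and using dominated convergence,
$$\beta^2\,\mathbb E\Psi_{ab}\to(m-1)\,\mu_{m-2}(\rho_\infty)\int_{\mathbb R}|v|\,\sigma(-|v|)\,dv .$$
The integral equals $\pi^2/6$, which proves (6).

**Case (ii).** For $g:[0,1]\to[0,1]$, let
$$T(g)=\frac1{p^3\binom n3}\sum_{a<b<i}O_{abi}\,g(U_a).$$
Given $X$, a triple is cyclic in $A$ with probability
$$2\kappa(\beta\Delta_{ab})\,\kappa(\beta\Delta_{bi})\,\kappa(\beta\Delta_{ia}). \tag{7}$$

Disjoint triples contribute independent terms. For overlapping triples, bound the conditional probability that both are cyclic by the geometric mean of their two conditional probabilities. Then apply (2) along a spanning tree of their union. If they share one, two or three players, the probability that both are observed and cyclic is at most $Cp^6\beta^{-4}$, $Cp^5\beta^{-3}$ or $Cp^3\beta^{-2}$, respectively. Hence, for all $1\le d\le n$ and $\beta\ge1$,
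$$\beta^4\operatorname{Var}T(g)\le C\left(\frac1n+\frac\beta{nd}+\frac{\beta^2}{d^3}\right)\le C\left(\frac1n+\frac{\beta^2}{d^3}\right). \tag{8}$$
In the present case $\beta=o(d^{3/2})$, so this tends to zero.

The Fourier transform of $\kappa$ is $\pi/\cosh(\pi\,\cdot)$, so $(\kappa*\kappa*\kappa)(0)=\pi^2/4$. For $g(u)=u^j$, (7) and dominated convergence give
$$\beta^2\,\mathbb ET(g)\to\frac{\pi^2}2\mu_j(\rho_\infty). \tag{9}$$

Given $X_a$, the number of observed wins of $a$ is $\mathrm{Bin}(n-1,pf(X_a))$. Since $d>\sqrt n$, the Chernoff bound, a union bound and (3) give $\max_a|\hat U_a-U_a|\to0$ in probability. Replacing $U_a$ by $\hat U_a$ therefore changes $T(g)$ by $o_{\mathbb P}(1)\,T(1)=o_{\mathbb P}(\beta^{-2})$.

**Case (iii).** Since $\sigma(1-\sigma)=\sigma'$ and $\int\sigma'=1$, equation (3) gives
$$\beta\,\mathbb E\hat\mu_j=(1+o(1))\,\beta\,\mathbb E[\sigma'(\beta\Delta_{ab})f(X_a)^j]\to\mu_j(\rho_\infty).$$

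Each tuple spans a star, and disjoint tuples contribute independent terms. Two stars with $v\ge1$ common players have $l\le v-1$ common edges. The expected number of such pairs of stars in $G$ is at most
$$C(nd^{j+1})^2\,n^{-v}p^{-l}\le C(nd^{j+1})^2/(nd^l).$$
If their distinguished pairs $\{a,b\}$ differ, both pairs split their first two games with probability at most $C\beta^{-2}$, by (2). If they coincide, this probability is at most $C/\beta$, and $l\ge1$. Thus $\operatorname{Var}(\beta\hat\mu_j)\le C(1/n+\beta/(nd))\to0$. ∎

## B Upper bounds

**Proof of sufficiency in Theorem 1.** Consider any sequence of admissible depths and shapes, and again denote the depths by $\beta$. By compactness, it suffices to treat subsequences along which the shapes converge uniformly to some $\rho_\infty\in\mathcal R$.

The ratios $\mu_j(\rho)/\mu_0(\rho)$ are continuous on $\mathcal R$, and together they determine $\rho$. Indeed, with $g=\rho\circ F^{-1}$,
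$$\mu_j(\rho)=\int_0^1u^jg(u)^\nu\,du,\qquad F^{-1}(u)=\int_0^u\frac{dv}{g(v)} .$$
By the Weierstrass theorem, the ratios determine $g$ up to a constant factor. The condition $F^{-1}(1)=1$ fixes that factor.

By Proposition 3, the criterion (1) evaluated at $\rho_\infty$ tends to zero in probability. Hence so does its value at $\hat\rho$, and each ratio of $\hat\rho$ converges in probability to that of $\rho_\infty$. A continuous injection from a compact space to a metric space has a continuous inverse on its image. So $\|\hat\rho-\rho_\infty\|_\infty\to0$, and then $\hat\beta/\beta\to1$, both in probability.

Total variation is invariant under $\alpha\mapsto\beta^{-1}\log\alpha$, and dilations act continuously on $L^1(\mathbb R)$. Thus $\mathrm{TV}(P_{\hat\beta,\hat\rho},P_{\beta,\rho})\to0$ in probability, and hence in mean. ∎

**Proof of the upper bound in Theorem 3.** Split $[0,1]$ into $\lceil\beta\rceil$ equal intervals. Three players fall in a common interval with probability at least $\lceil\beta\rceil^{-2}$. By (7),
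$$\zeta\ge c\beta^{-2}. \tag{10}$$
The estimator $T(1)$ is unbiased. By (8), its relative mean squared error is at most $C(1/n+\beta^2/d^3)$.

A non-cyclic triple has exactly one player who beats the other two. So, as in [10], the number of cyclic triples in $A$ is
$$\binom n3-\sum_a\binom{S_a}2=\frac{n^3D_2}2 .$$
Apply (8) with $p=1$ to this count, and then apply Proposition 2. The estimator $n^3\hat D_2/(2\binom n3)$ has relative mean squared error at most
$$C\left(\frac1n+\frac{\beta^2}{n^3}+\frac\beta{nd}+\frac{\beta^4}{nd^4}\right)\le C\left(\frac1n+\frac{\beta^4}{nd^4}\right).$$
The estimator $0$ has risk one. All three bounds hold uniformly over depths in $[\beta,2\beta]$, and the smallest gives the result. ∎

## C Minimax lower bounds via absorption of noise

### C.1 Frozen edges and the plan for Theorem 2

Fix a regular $\rho$. In this appendix $B=\|\rho\|_\infty$. Put
$$\varepsilon=1/\beta,\qquad\varepsilon'=1/\beta',\qquad h=1/(24Bd).$$
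We may assume $\varepsilon\le h$, since otherwise the last term makes Theorem 2 trivial.

For an edge $e=\{a,b\}$ with $a<b$, call $\Delta_e=X_a-X_b$ its *gap*. Let $\xi_e$ be i.i.d. standard logistic variables. The edge is *played at noise level $s$* if its outcome is $Z_e=\operatorname{sign}(\Delta_e+s\xi_e)$. Under $Q_{\beta,\rho}$, all edges are played at level $\varepsilon$.

Let $H\subseteq G$ consist of the edges with $|\Delta_e|\le2h$, and let $K_a$ be the component of $a$ in $H$. Write $|K_a|$ for its number of players. Counting trees on $m$ players that contain $a$, and using $4Bhd=1/6$, we get
$$\mathbb P(|K_a|\ge m\mid X_a)\le\binom{n-1}{m-1}m^{m-2}(4Bhp)^{m-1}\le2^{1-m}. \tag{11}$$

Let $\phi$ equal $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. In between, let
$$\phi(x)=1-140\int_0^{|x|-1}y^3(1-y)^3\,dy .$$
Then $\phi$ is even and $C^2$. For both $g=\phi$ and $g=1-\phi$, the function $g'^4/g^3+g''^2/g$ is bounded on $\{g>0\}$.

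Given $(X,G)$, *freeze* each edge of $G$ independently with probability $\phi(\Delta_e/h)$, independently of $\xi$. Let $J\subseteq H$ be the frozen graph. The joint density of $(X,G,J)$ is
$$\Lambda(x,G,J)=\mathbb P(G)\prod_a\rho(x_a)\prod_{e\in J}\phi(\Delta_e/h)\prod_{e\in G\setminus J}\big(1-\phi(\Delta_e/h)\big).$$
As a function of $x$, it is $C^2$ with compact support.

Edges now have three types: *bridges* of $J$, *cycle edges* of $J$, and *free* edges in $G\setminus J$. Let $Q(s_1,s_2)$ be the law of $Z$ when these are played at levels $s_1$, $s_2$ and $0$, respectively.

A free edge has $|\Delta_e|>h$. A union bound over upsets on such edges gives
$$\mathrm{TV}(Q_{\beta,\rho},Q(\varepsilon,\varepsilon))\le Bnd\,\varepsilon\exp(-h/\varepsilon)\le Cn\exp(-c\beta/d).$$
The same bound holds for $\mathrm{TV}(Q_{\beta',\rho},Q(\varepsilon',\varepsilon'))$. Theorem 2 therefore follows from the next two lemmas and the triangle inequality.

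**Lemma 1 (Bridges).** $\mathrm{TV}(Q(\varepsilon,\varepsilon),Q(\varepsilon',\varepsilon))\le C\sqrt n\,d^2(\varepsilon^2-\varepsilon'^2)+Cn\exp(-c\beta/d)$.

**Lemma 2 (Cycle Edges).** $\mathrm{TV}(Q(\varepsilon',\varepsilon),Q(\varepsilon',\varepsilon'))\le Cd^{3/2}(\varepsilon-\varepsilon')$.

### C.2 Proof of Lemma 1

**Moving the noise into the skills.** For a bridge $e=\{a,b\}$ with $a<b$, let $V_e$ be the component of $a$ in $J\setminus\{e\}$. Let $v_e\in\mathbb R^n$ be its indicator vector. Adding $v_e$ to $X$ increases $\Delta_e$ by one and leaves every other frozen gap unchanged. For $s\le\varepsilon$, define
$$X^s=X+s\sum_{e\text{ bridge}}\xi_ev_e .$$

From $(X^s,G,J)$, generate a tournament by playing cycle edges at level $\varepsilon$ and all other edges at level $0$, using the gaps of $X^s$. This rule does not depend on $s$.

On frozen edges, the outcomes agree with those defining $Q(s,\varepsilon)$. On free edges, they agree unless $|X^s_a-X_a|\ge h/2$ for some $a$. At most $|K_a|$ bridges move player $a$. Choose $\lambda>0$ with $\mathbb E\exp(\lambda|\xi_e|)\le3/2$. By (11), the probability of a disagreement is at most
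$$n\,\mathbb E\big[(3/2)^{|K_1|}\big]\exp(-\lambda h/(2\varepsilon))\le Cn\exp(-c\beta/d).$$
It remains to compare the laws of $(X^\varepsilon,G,J)$ and $(X^{\varepsilon'},G,J)$.

**A heat equation.** Write $\xi_e$ as $\sqrt{\tau_e}$ times an independent standard normal, as in Appendix D. Fix $(G,J,\tau)$, and let $\gamma_s$ be the Gaussian law of $X^s-X$. With $\partial_e$ denoting the derivative in direction $v_e$,
$$\frac{\partial}{\partial(s^2)}(\Lambda*\gamma_s)=\frac12\Big(\sum_{e\text{ bridge}}\tau_e\,\partial_e^2\Lambda\Big)*\gamma_s .$$
Convolution contracts $L^1$, and $\partial_e^2\Lambda=0$ almost everywhere on $\{\Lambda=0\}$. Integrate in $s^2$, sum over $(G,J)$, and average over $\tau$. The required total variation distance is at most
$$\frac{\varepsilon^2-\varepsilon'^2}4\,\mathbb E\Big|\sum_{e\text{ bridge}}\tau_e\psi_e\Big|,\qquad\psi_e=\frac{\partial_e^2\Lambda}\Lambda(X,G,J). \tag{12}$$
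We show that the sum has second moment at most $Cnd^4$.

**An envelope.** Apart from $\mathbb P(G)$, the density $\Lambda$ has one factor $g_z$ for each player or edge $z$. Each factor is a function of one variable, $x_a$ or $\Delta_e$. Put
$$\omega_z=|g_z'/g_z|+|g_z''/g_z|^{1/2}.$$
For players, $\omega_a$ is a function of $X_a$, and $\mathbb E\omega_a^4\le C$ by regularity. For edges, $\mathbb E[\omega_e^4\mid X,G]\le Ch^{-4}$ by the choice of $\phi$, and $\omega_e=0$ outside $H$.

For a component $K$ of $H$, let $M_K=(\sum_{z\in K}\omega_z)^2$. The sum runs over its players and edges, of which there are at most $|K|^2$ in total. By Hölder's inequality and (11),
$$\mathbb E\sum_K|K|^2M_K^2\le\mathbb E\sum_K|K|^8\sum_{z\in K}\omega_z^4\le C\sum_a\mathbb E\big[|K_a|^9(\omega_a^4+h^{-4})\big]\le Cnd^4. \tag{13}$$

Translation along $v_e$ moves the argument of each factor at speed $0$ or $\pm1$. The moving factors with $\omega_z\ne0$ all belong to the component $K(e)$ of $H$ that contains $e$. The product rule gives $|\psi_e|\le M_{K(e)}$.

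**Near orthogonality.** For any two bridges $e,e'$, we claim that
$$\big|\mathbb E[\psi_e\psi_{e'}\mid G,J]\big|\le2\,\mathbb E\big[M_{K(e)}^2\mathbf 1\{K(e)=K(e')\}\,\big|\,G,J\big]. \tag{14}$$
This is immediate if they lie in the same component of $J$.

Otherwise $V_e$ and $V_{e'}$ are disjoint. Let $\tilde\Lambda$ be the product of the factors that involve no player of $V_e$. Put $\tilde\psi=\partial_{e'}^2\tilde\Lambda/\tilde\Lambda$, with value zero where $\tilde\Lambda=0$. Then $|\tilde\psi|\le M_{K(e')}$ almost surely. Moreover, $\tilde\psi=\psi_{e'}$ unless an edge of $H$ joins $V_e$ to $V_{e'}$, in which case $K(e)=K(e')$.

The function $\tilde\psi$ is constant along $v_e$. Integrating first in that direction gives
$$\int(\partial_e^2\Lambda)\,\tilde\psi\,dx=0,$$
where Fubini's theorem applies by (13). Hence $\mathbb E[\psi_e\tilde\psi\mid G,J]=0$, and (14) follows by subtraction.

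Each component $K$ contains at most $|K|$ bridges. The $\tau_e$ are independent of $(X,G,J)$ and have finite second moment. Thus (13) and (14) give $\mathbb E(\sum_e\tau_e\psi_e)^2\le Cnd^4$. Substituting into (12) completes the proof. ∎

### C.3 Proof of Lemma 2

Fix $s\in(\varepsilon',\varepsilon]$ and work in the model defining $Q(\varepsilon',s)$. The joint density of $X$, $G$, $J$ and the outcomes is $\Lambda\prod_{e\in G}\ell_e$, where $\ell_e$ is the conditional probability of the outcome on $e$. For a cycle edge, writing $u=\Delta_e/s$,
$$\ell_e=\sigma(Z_eu),\qquad s\,\partial_s\ell_e=-Z_e\,u\,\sigma'(u).$$
Let $\lambda_e=s\,\partial_s\log\ell_e$. Given $(X,G,J)$, it is a centered function of $Z_e$. Its mean absolute value is $2|u|\sigma'(u)$, and its second moment is $u^2\sigma'(u)$. Both are at most $\chi(u)=(1+u^2)\sigma'(u)$.

**Cancellation by swapping.** For $e\in G$, let $x^e$ be $x$ with the coordinates of the two endpoints of $e$ exchanged. Define
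$$\Lambda_e=\Lambda\prod_{e'\ne e}\ell_{e'},\qquad\theta_e=\left(1-\frac{\Lambda_e(x^e)}{\Lambda_e(x)}\right)_+\in[0,1],$$
with $G$, $J$ and the outcomes held fixed, and with $\theta_e=0$ where $\Lambda_e(x)=0$.

The function $(1-\theta_e)\Lambda_e=\min\{\Lambda_e(x),\Lambda_e(x^e)\}$ is invariant under the swap. For a cycle edge, $\partial_s\ell_e$ changes sign under it. Their product therefore integrates to zero over $x$. Differentiating under the integral, we obtain
$$\|s\,\partial_sQ(\varepsilon',s)\|_1\le\mathbb E|W|,\qquad W=\sum_{e\text{ cycle edge}}\theta_e\lambda_e. \tag{15}$$

**The second moment.** Write $e'\sim e$ if $e'\in G$ shares exactly one endpoint with $e$. Given $(X,G,J)$, the outcomes are independent, and $\theta_e$ depends only on the outcomes of edges $e'\sim e$. So disjoint edges contribute nothing to $\mathbb EW^2$. Let $\mathcal C$ be the set of edges that lie on a cycle of $H$. It contains all cycle edges of $J$, and so
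$$\mathbb EW^2\le\mathbb E\sum_{e\in\mathcal C}\chi(\Delta_e/s)\Big(\mathbb E[\theta_e\mid X,G]+\sum_{e'\sim e}\chi(\Delta_{e'}/s)\Big). \tag{16}$$

The prior is invariant under the swap. Hence $\mathbb E[\theta_e\mid X=x,G]$ is the total variation distance between the conditional laws of $(J,(Z_{e'})_{e'\ne e})$ at $x$ and at $x^e$.

Couple these laws using the same uniform variables for freezing and the same logistic variables. Since $\phi$ is even, the freezing of $e$ is unaffected. The two samples agree unless some edge $e'\sim e$ changes its frozen status, or changes its outcome at one of the levels $s,\varepsilon',0$.

Accordingly, define
$$\Gamma(x_a,x_b,x_i)=\chi((x_a-x_i)/s)+\sum_g|g(x_a-x_i)-g(x_b-x_i)| .$$
Here $g$ ranges over $\phi(\cdot/h)$, $\sigma(\cdot/s)$, $\sigma(\cdot/\varepsilon')$ and $\mathbf 1\{\cdot>0\}$, and the third function is read as the fourth if $\varepsilon'=0$. Each $g$ has total variation at most two, so
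$$\int\Gamma\,dx_i\le C(s+|x_a-x_b|),\qquad\iint\chi((x_a-x_b)/s)\,\Gamma\,dx_i\,dx_b\le Cs^2. \tag{17}$$
By (16), with the sum running over ordered triples of distinct players,
$$\mathbb EW^2\le\mathbb E\sum_{a,b,i}\mathbf 1\{\{a,b\}\in\mathcal C,\ \{a,i\}\in G\}\,\chi(\Delta_{ab}/s)\,\Gamma(X_a,X_b,X_i).$$

**Counting cycles.** If $\{a,b\}\in\mathcal C$, then $H$ has a path from $a$ to $b$ with $j\ge1$ interior players. Take a union bound over these paths. For each interior player other than $i$, retain only the spatial constraint that it lies within $2h$ of its predecessor. Integrating backwards along the path, each such player contributes a factor of at most $4Bh$. The players $i$ and $b$ together contribute $Cs^2$, by (17).

If $i$ is off the path, there are $j+3$ players and $j+3$ required edges. The contribution is at most
$$Cd^{j+3}(4Bh)^js^2=C\,6^{-j}d^3s^2 .$$
If $i$ is on the path, it has $j$ possible positions. There are $j+2$ players and at least $j+2$ required edges. The contribution is at most
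$$Cj\,d^{j+2}(4Bh)^{j-1}s^2=Cj\,6^{1-j}d^3s^2 .$$

Summing over $j$ gives $\mathbb EW^2\le Cd^3s^2$. By (15), $\|\partial_sQ(\varepsilon',s)\|_1\le Cd^{3/2}$. Integrate over $s\in(\varepsilon',\varepsilon]$, using continuity of $Q(\varepsilon',s)$ at $s=0$ if $\varepsilon'=0$. This proves Lemma 2, and hence Theorem 2. ∎

### C.4 Lower bounds in Theorems 1 and 3

Fix a regular $\rho\in\mathcal R$. We compare the depths $\beta$ and $\beta'=(1+\gamma)\beta$, where $\gamma\in(0,1]$.

**Proof of necessity in Theorem 1.** Suppose that $\beta\ge c_0\beta_*$ along a subsequence, for some $c_0>0$. For $k=1$, Theorem 2 gives
$$\mathrm{TV}(Q_{\beta,\rho},Q_{\beta',\rho})\le C(c_0^{-2}+c_0^{-1})\gamma+o(1).$$
For $k\ge2$, couple the games one by one to get
$$\mathrm{TV}(Q_{\beta,\rho},Q_{\beta',\rho})\le kndB\int_{\mathbb R}|\sigma(\beta x)-\sigma(\beta'x)|\,dx\le C\gamma/c_0 .$$
In both cases, a small fixed $\gamma$ makes the distance at most $1/2$ for large $n$.

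On the other hand, the event $\{\alpha<\exp(-\beta)\}$ shows that
$$\mathrm{TV}(P_{\beta,\rho},P_{\beta',\rho})\ge F(\gamma/(1+\gamma))>0 .$$
By Le Cam's inequality, $R_{\mathsf{TV}}(\beta)$ is bounded away from zero along the subsequence. ∎

**Proof of the lower bound in Theorem 3.** Let $(u_1,u_2,u_3)=\beta(\Delta_{12},\Delta_{23},\Delta_{31})$. Differentiating (7) gives
$$-\beta\,\partial_\beta\zeta=2\,\mathbb E\Big[\prod_l\kappa(u_l)\sum_l\frac{u_l}2\tanh\frac{u_l}2\Big].$$
The event $\max_l|u_l|\le c_1$ has probability at most $(2Bc_1/\beta)^2$. By (10), it accounts for at most half of $\zeta$ when $c_1$ is small. Outside this event, the sum above is bounded below. Thus $-\beta\,\partial_\beta\log\zeta\ge c$, and
$$\zeta(\beta,\rho)/\zeta(\beta',\rho)\ge1+c\gamma .$$
Le Cam's inequality now gives $R_{\mathsf{cyc}}(\beta)\ge c\gamma^2$ whenever $\mathrm{TV}(Q_{\beta,\rho},Q_{\beta',\rho})\le1/2$.

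If $\beta\ge Cd\log n$, Theorem 2 permits $\gamma=c\min\{1,N^{-1/2}\}$.

For every $\beta$, we may also take $\gamma=c/\sqrt n$. Indeed, regularity gives $\int\rho'^2/\rho<\infty$, so the Hellinger distance between the laws of $\beta X_1$ and $\beta'X_1$ is at most $C\gamma$. The corresponding $n$-samples are then within $C\gamma\sqrt n$ in total variation, and the tournaments are generated from them by the same rule.

Since $N\ge n$ when $\beta\le d$, these two choices prove the claim. ∎

## D Standard results

**Normal mixture representation** [18]. A standard logistic variable $\xi$ has the law of $\sqrt\tau$ times an independent standard normal, for some random variable $\tau>0$. In particular, $\mathbb E\tau^2=\mathbb E\xi^4/3<\infty$.

**Efron–Stein inequality** [19]. If $V$ is a square-integrable function of independent variables $w_1,\dots,w_m$, then $\operatorname{Var}V\le\sum_i\mathbb E\operatorname{Var}(V\mid(w_j)_{j\ne i})$.

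**Le Cam's inequality** (see [20, Chapter 2]). Suppose that non-negative losses satisfy $L_0(x)+L_1(x)\ge\Delta$ for every decision $x$. Then every estimator has $\max_{i\in\{0,1\}}\mathbb E_{Q_i}L_i\ge\frac\Delta2(1-\mathrm{TV}(Q_0,Q_1))$.
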